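# Weight Learning without a Value Class in Absorbing MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax weight learning for absorbing Markov decision processes (MDPs) uses two function classes, one for the occupancy ratio and one for the value function. This paper determines what is lost when the second class is unavailable. Suppose that $m$ episodes are truncated at level $H$, that episode lengths have an exponential moment of order $\lambda_0$, and that a weight class of bounded size has approximation error $\alpha$. We prove that the minimax mean square error (MSE) has exact order $\alpha+e^{-\lambda_0H}+\ln m/m$. With a value class, or under discounting, the order $\alpha^2+e^{-2\lambda_0H}+1/m$ is attainable. Thus episodes must be recorded about twice as long, no finite approximation factor exists, and root-$m$ estimation is impossible even from complete episodes. The lower bounds need only two actions and two candidate weights.

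## 1. Introduction

Off-policy evaluation (OPE) estimates the return of a target policy from data generated by a behavior policy. Marginalized importance sampling does so by weighting rewards with the ratio of the two occupancy measures (Liu et al., 2018). Minimax weight learning selects this ratio from a class $\mathcal W$ by testing a balance equation against a class $\mathcal Q$ of discriminators (Uehara et al., 2020).

Li, Li and Wu (2023) extend this method to absorbing MDPs observed through truncated episodes, under the name MWLA. If $\mathcal W$ contains the ratio and $\mathcal Q$ contains the value function, their Theorem 4.1 gives an MSE of order at most $e^{-2\lambda_0H}+\ln^3m/m$. If $\mathcal Q$ misses the value function, their Theorem 4.2 has a further term that decreases with neither $m$ nor $H$.

For discounted MDPs, a model of the ratio is now known to suffice (van der Laan and Kallus, 2026). One might therefore expect that a better estimator would remove the further term and preserve the rest of the bound. We show that the term can be removed, but that no estimator preserves the rest.

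| Setting | MSE |
|---|---|
| Weight class and a class containing the value function | $O(\alpha^2+e^{-2\lambda_0H}+1/m)$ |
| Weight class only, constant absorption probability (discounting) | $O(\alpha^2+e^{-2\lambda_0H}+1/m)$ |
| Weight class only, general absorbing MDP | $\Theta(\alpha+e^{-\lambda_0H}+\ln m/m)$ |

The first two rows are elementary benchmarks for finite classes. The third is our main result, and it has two causes.

The first is state-dependent absorption. A target policy can leave a region in $O(N)$ steps while the data suggest that it needs about $N^2$. An unobserved flow of size $\epsilon$ then changes the return by order $\sqrt\epsilon$.

The second is random episode length. An episode of length about $\ln m$ perturbs that many balance equations in the same direction. This hides a flow of size $\ln m/m$ without any truncation.

Section 2 fixes the model, and Section 3 constructs an estimator that uses no value class. Section 4 states the lower and upper bounds. Sections 5 and 6 discuss earlier work and limitations. The proofs are in the Appendix.

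## 2. Basic setting

Consider an MDP with countable state and action spaces, initial distribution $\mu$, mean reward $R$ and absorbing state $\xi$. Write $x_t=(s_t,a_t)$, and let $T$ be the absorption time. Functions of state-action pairs are set to zero at $\xi$. For a stationary policy $\pi$, define
$$d_\pi(x)=\mathrm E_{\mu,\pi}\sum_{t<T}\mathbf 1\{x_t=x\},\qquad R_\pi=\mathrm E_{\mu,\pi}\sum_{t<T}r_t .$$

The target policy $\pi_e$ is known and has action-value function $Q$. The behavior policy $\pi_b$ is unknown. The data are $m$ independent episodes $(s_0,a_0,r_0,\dots,s_{T\wedge H})$ under $\pi_b$, where $1\le H\le\infty$. The ratio $w^\star=d_{\pi_e}/d_{\pi_b}$ is defined $d_{\pi_b}$-almost everywhere.

Fix $\lambda_0>0$, $M_0>e^{\lambda_0}$, $C_w\ge2$ and $B>0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these four numbers.

**Assumption 2.1.** The lifetime $\tau=\sup_{x,\pi}\mathrm E_{x,\pi}T$ is finite.

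**Assumption 2.2.** We have $\mathrm E_{\mu,\pi_b}e^{\lambda_0T}\le M_0$, $d_{\pi_e}\le C_wd_{\pi_b}$, $|r_t|\le B$ and $|Q|\le B$. The class $\mathcal W$ is finite, and its members take values in $[0,C_w]$.

For a function $g$ of two state-action pairs and $1\le K\le\infty$, put
$$\Sigma_K[g]=\sum_{t<T\wedge K}\sum_a\pi_e(a|s_{t+1})\,g\big(x_t,(s_{t+1},a)\big),\qquad \Phi_K[g]=\mathrm E_{\mu,\pi_b}\Sigma_K[g].$$
Inside the brackets, primed functions are evaluated at the second pair and unprimed functions at the first. Let $\mu(q)=\sum_{s,a}\mu(s)\pi_e(a|s)q(s,a)$, and define
$$L_K(w,q)=\Phi_K[w(q'-q)]+\mu(q),\qquad R_K(w)=\Phi_K[wR],\qquad \alpha_K(w)=\sup_{\|q\|_\infty\le1}|L_K(w,q)|.$$
The function $L_\infty$ is the MWLA error function. The Bellman equation gives
$$R_K(w)-R_{\pi_e}=-L_K(w,Q).\tag{1}$$

The approximation error of $\mathcal W$ is $\operatorname{app}(\mathcal W)=\min_{w\in\mathcal W}\alpha_\infty(w)$. Since $L_\infty(w^\star,\cdot)=0$ and $\mathrm E(T-K)_+\le M_0e^{-\lambda_0K}/\lambda_0$, every $w\in\mathcal W$ satisfies
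$$\alpha_\infty(w)\le2\|w-w^\star\|_{L^1(d_{\pi_b})},\qquad \alpha_K(w)\le\alpha_\infty(w)+Ce^{-\lambda_0K}.\tag{2}$$

An estimator may use the data, the state and action spaces, $\mu$, $\pi_e$, $\mathcal W$ and the fixed constants. For a fixed $J\ge2$, let $\mathfrak R(m,H,\alpha)$ be the minimax MSE for $R_{\pi_e}$ over all instances that satisfy both assumptions, with $|\mathcal W|\le J$ and $\operatorname{app}(\mathcal W)\le\alpha$.

**Remark 2.1.** As in Li, Li and Wu (2023), Assumption 2.1 is qualitative: $\tau$ does not enter the constants. Theorem 4.3 treats a known bound on $\tau$. We use uniform bounds in place of their summable envelope. Remark 4.1 shows that their rate survives this change for finite classes, so the change is not the source of the loss.

## 3. Pairwise weight learning for absorbing MDPs

Fix $K\le H$. Let $\hat L_K$ be $L_K$ with $\Phi_K$ replaced by the sample mean of $\Sigma_K$, and put
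$$\hat R(w)=\frac1m\sum_{i=1}^m\sum_{t<T_i\wedge K}w(x^i_t)r^i_t.$$

The discriminators are built from pairs of candidates. Let $\phi$ be an even, convex, continuously differentiable function on $[-1,1]$ with $\phi(0)=0$. Denote its derivative by $\dot\phi$ and its Bregman divergence by
$$D(u_1,u_2)=\phi(u_1)-\phi(u_2)-(u_1-u_2)\dot\phi(u_2).$$
For $w,v\in\mathcal W$, with $0/0=0$, define
$$h=h_{wv}=\frac{w-v}{w+v},\qquad q_{wv}=\phi(h)+(1-h)\dot\phi(h),\qquad \Delta(w,v)=\hat L_K(v,q_{vw})-\hat L_K(w,q_{wv}).$$
Given $j\in\{1,2\}$ and $\kappa>0$, the estimate of the return is $\hat R(\hat w)$, where
$$\hat w\in\operatorname*{argmin}_{w\in\mathcal W}\max_{v\in\mathcal W}\Gamma(w,v),\qquad \Gamma(w,v)=\big|\hat R((w-v)_+)\big|^j+\kappa\Delta(w,v).\tag{3}$$

The analysis measures how $h$ changes along transitions, through
$$\mathcal E=\Phi_K[(w+v)D(h,h')]+2\mu(D(0,h)),\qquad \mathcal V=\Phi_K[w|h-h'|]+\mu(|h|).$$

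**Theorem 3.1.** For all $w,v\in\mathcal W$:

1. $\mathrm E\Delta(w,v)=-\mathcal E-2L_K(w,q_{wv})$.
2. $|R_K((w-v)_+)|\le B(\alpha_K(w)+2\mathcal V)$.
3. $|\hat R(\hat w)-\hat R(w)|^j\le2^j\max_{v\in\mathcal W}\Gamma(w,v)$.

For a nearly balanced $w$, the negative mean in part 1 offsets the reward discrepancy in part 2. No contraction property is needed.

## 4. Minimax MSE of the estimated return

**Theorem 4.1.** For all $m\ge2$, $1\le H\le\infty$ and $0\le\alpha\le1$,
$$\mathfrak R(m,H,\alpha)\ge c\Big(\alpha+e^{-\lambda_0H}+\frac{\ln m}{m}\Big).$$
The bound holds already on instances with the following properties:

1. There are finitely many states, two actions and two candidate weights.
2. The rewards are known, deterministic and in $[0,B/\tau]$.
3. The action ratio $\pi_e/\pi_b$ is at most $C$ at every state that $\pi_e$ visits.

The instances for the last two terms of the bound have $w^\star\in\mathcal W$.

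**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold and $m\ge2$. In (3), take
$$\phi(u)=u^2,\quad j=2,\quad K=H\wedge\lceil\lambda_0^{-1}\ln m\rceil,\quad \kappa=24B^2(1+C_wM_0/\lambda_0).$$
Then
$$\mathrm E\big(\hat R(\hat w)-R_{\pi_e}\big)^2\le C\Big(\operatorname{app}(\mathcal W)+e^{-\lambda_0H}+\frac{K\ln(2|\mathcal W|)}m\Big).$$
Consequently, for fixed $J$,
$$\mathfrak R(m,H,\alpha)\asymp\alpha+e^{-\lambda_0H}+\frac{\ln m}m .$$

The lifetimes in Theorem 4.1 grow as the error shrinks. Bounding them reduces the truncation error but does not restore the rate $e^{-2\lambda_0H}$. Let $\mathfrak R_{\bar\tau}(m,H)$ be the minimax MSE under the further restrictions $w^\star\in\mathcal W$ and $\tau\le\bar\tau$.

**Theorem 4.3.** There is $\tau_0=\tau_0(\lambda_0)$ such that, for $\bar\tau\ge\tau_0$, $m\ge2$ and $1\le H<\infty$,
$$\mathfrak R_{\bar\tau}(m,H)\ge c\min\{\bar\tau^2e^{-2\lambda_0H},\,e^{-\lambda_0H}\}$$
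and
$$\frac{cH^2}{\ln^2(H+1)}\,e^{-2\lambda_0H}\le\mathfrak R_{\bar\tau}(m,H)\le C_{\bar\tau,J}\Big(H^2e^{-2\lambda_0H}+\frac{\ln^2m}{m}\Big).$$

**Remark 4.1.** MWLA has MSE $O(\alpha^2+e^{-2\lambda_0H}+1/m)$ in each of the following cases (see B.5).

1. The class $\mathcal Q$ has bounded size, is bounded by $B$ and contains $Q$.
2. The absorption probability is $1-\gamma$ at every pair, $|R|\le B(1-\gamma)$, and $\mathcal Q=\{\operatorname{sign}(w-v):w,v\in\mathcal W\}$.

In the second case the constant does not depend on $\gamma$. Since $\tau=1/(1-\gamma)$ there, the rewards are normalized exactly as in Theorem 4.1. The separation therefore comes from state-dependent absorption. This gives a statistical counterpart to the distinction between the two models drawn in Remark 2.1 of Li, Li and Wu (2023).

**Remark 4.2.** Let $\alpha=0$. With a value class, $H=\lceil\ln m/(2\lambda_0)\rceil$ gives MSE $O(1/m)$. Without one, the minimax MSE at that level has order $m^{-1/2}$. The best order, $\ln m/m$, is reached exactly when $H\ge\lambda_0^{-1}(\ln m-\ln\ln m)-O(1)$.

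## 5. Connections to related work

Minimax weight methods usually require discriminators that represent the value function (Uehara et al., 2020; Li, Li and Wu, 2023). Jiang and Huang (2020) obtain a valid interval when either class is correct, but its width depends on the other class.

The closest positive results are recent. Van der Laan and Kallus (2026) show that ratio realizability suffices under discounting, using contraction in relative entropy. They also treat an undiscounted analogue in an appendix. Van der Laan, Syrgkanis and Kallus (2026) select among ratio candidates with pairwise log-ratio discriminators, again using contraction. Our estimator shares their idea of building discriminators from pairs. Its antisymmetric comparison resembles $\rho$-estimation (Baraud et al., 2017), and the sign discriminators in Remark 4.1 come from density estimation (Devroye and Lugosi, 2001). To our knowledge, none of the three lower bounds in Theorem 4.1 has appeared before.

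On the negative side, Foster et al. (2022) and Jia et al. (2024) prove hardness when only value functions are modeled. We borrow their device of hiding a small model in a large, randomly partitioned state space. We also follow Jia et al. in viewing the learner as confined to an aggregated model. Amortila et al. (2023) determine approximation factors for misspecified linear value estimation. Here the modeled object is the ratio, which must stay exactly realizable while the behavior policy conceals the dynamics along whole episodes.

The gap between $N$ and $N^2$ steps in our construction is the quadratic speed-up of lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000).

## 6. Conclusions and discussions

The value class in MWLA is unnecessary for consistency, but it improves every term of the risk. Without it, the approximation and truncation terms are replaced by their square roots, and the sampling term gains one logarithm.

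Three questions remain. Our upper bounds concern finite classes, and we do not determine the optimal dependence on $J$. The bounds in Theorem 4.3 for fixed $\bar\tau$ differ by a factor $\ln^2H$ in the truncation term, and we do not claim that their sampling term is sharp. Finally, the lower bounds use the fact that $\pi_b$ is unknown, so a known behavior policy may allow faster rates.

# Appendix

## A. Proof of the theorem in Section 3

**Part 1.** Since $\phi$ is even, $q_{vw}=\phi(h)-(1+h)\dot\phi(h)$. For any number $u$ we have $w(1-u)-v(1+u)=(w+v)(h-u)$. Taking $u=h'$ and $u=h$ gives
$$w(q'_{wv}-q_{wv})+v(q'_{vw}-q_{vw})=-(w+v)D(h,h').$$
Also $q_{wv}+q_{vw}=-2D(0,h)$. Hence $L_K(w,q_{wv})+L_K(v,q_{vw})=-\mathcal E$, which proves the claim.

**Part 2.** For bounded $g$ and $F$, the definition of $L_K$ gives
$$\Phi_K[wg(F-F')]=-L_K(w,gF)+\mu(gF)+\Phi_K[w(g'-g)F'].\tag{4}$$
Take $F=Q$ and $g=2h_+/(1+h_+)$. Then $wg=(w-v)_+$, so the left side is $R_K((w-v)_+)$ by the Bellman equation. The claim follows from $0\le g\le\min(1,2|h|)$ and $|g-g'|\le2|h-h'|$.

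**Part 3.** We have $\hat R(w)-\hat R(v)=\hat R((w-v)_+)-\hat R((v-w)_+)$, and $\Delta$ is antisymmetric. Therefore
$$|\hat R(w)-\hat R(v)|^j\le2^{j-1}\big(\Gamma(w,v)+\Gamma(v,w)\big).$$
Put $v=\hat w$ and use the minimizing property of $\hat w$. ∎

## B. Proof of the theorems in Section 4

The lower bounds compare two hypotheses $\theta\in\{1/4,1/2\}$. B.1 reduces the problem to a small model with hidden states. B.2 turns a small inflow into a large change of return, and B.3 conceals that inflow in three ways. B.4 combines these parts, and B.5 proves the upper bounds.

### B.1. Reduction

A *design* has a finite set of *types*, partitioned into *labels*. This set and partition do not depend on $\theta$. For each $\theta$, the design specifies a transient substochastic matrix $P$ on the types and row vectors $f_0\ge0$, $b>0$ and $0<\eta\le1$. Define $f$ and $\nu$ by
$$f=f_0+fP,\qquad \nu(y)=b(y)-\eta(y)\,(bP+f_0/2)(y).$$
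Let $G(y)=\mathrm Ee^{\lambda_0T}$ for the chain started at $y$ with kernel $\eta(y)P(y,\cdot)$. We require
$$f\le2b,\qquad \nu\ge0,\qquad \sum_y(f_0+\nu/\eta)(y)\,G(y)\le C.\tag{5}$$
In checking the last condition we may use $f_0+\nu/\eta\le2b/\eta$.

A design defines an MDP with initial state $o$, actions *go* and *stop*, and a small constant $c_0\le1$. All unassigned probability leads to $\xi$.

- At $o$, *go* leads to type $y$ with probability $c_0f_0(y)$, and *stop* leads to $y$ with probability $2c_0\nu(y)/\eta(y)$.
- At a type, *go* follows $P$ and *stop* leads to $\xi$.
- The target always chooses *go*. The behavior policy chooses *go* with probability $1/2$ at $o$ and $\eta(y)$ at $y$.

We also add one dummy type to each label. It is reached only by *stop* at $o$. Both actions at a dummy lead to $\xi$, and the behavior policy chooses *stop* there. Choose the dummy's entry probability so that the event "stop at $o$, enter this label, stop" has the same probability under both hypotheses, namely the larger of its two original values.

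By (5), a sufficiently small constant $c_0$ makes all these probabilities valid. It also ensures that the event "stop at $o$, enter $\xi$" has probability at least $1/4$, and that
$$\mathrm E_{\mu,\pi_b}e^{\lambda_0T}\le e^{\lambda_0}(1+Cc_0)\le M_0 .$$

The identity $b/\eta=f_0/2+\nu/\eta+bP$ shows that the behavior state occupancy is $c_0b/\eta$. Hence
$$d_{\pi_b}(y,\mathit{go})=c_0b(y),\qquad d_{\pi_e}(y,\mathit{go})=c_0f(y),\qquad w^\star(y,\mathit{go})=f(y)/b(y).$$
Moreover, $w^\star(o,\mathit{go})=2$ and $w^\star(\cdot,\mathit{stop})=0$. Both occupancies of *go* vanish at the dummies. Thus $d_{\pi_e}\le2d_{\pi_b}$.

The *record* of a truncated episode is its sequence of labels and actions. The *continuation* of a type is the law of the labels and actions that follow *go* at that type.

**Lemma B.1.** Suppose the rewards and the members of $\mathcal W$ are fixed functions of label and action. Suppose the two returns differ by $\mathsf g$, and the two laws of $m$ records are within total variation distance $1/4$. Then each type can be replaced by a block of states so that every estimator has MSE at least $\mathsf g^2/8$ on one of the resulting instances. Ratios, values and laws of $T$ are unchanged.

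**Proof.** Give each label $n_0$ states for each of its types, including the dummy. Divide these states into blocks of size $n_0$, one per type, uniformly at random and independently across labels. A transition into a type lands uniformly in its block. The estimator's inputs other than the data are the same for all partitions and both hypotheses.

Condition on the types and actions in the sample, and let $S$ be its total length. A state other than $o$ or $\xi$ repeats with probability at most $S^2/n_0$. Given no repetition, averaging over the partition makes the observed states of each label a uniform sample without replacement. This law is within $S^2/n_0$ of sampling with replacement.

The averaged data law is therefore within $2\mathrm ES^2/n_0$ of the law obtained by attaching independent uniform states to the records. For large $n_0$, the two averaged laws $\mathbb P_{1/4}$ and $\mathbb P_{1/2}$ are within $1/2$ of each other. The sum of the two averaged risks is then at least
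$$\frac{\mathsf g^2}2\int d\mathbb P_{1/4}\wedge d\mathbb P_{1/2}\ge\frac{\mathsf g^2}4.\qquad∎$$

### B.2. Amplification

Our designs have two parts with disjoint labels, a *feeder* and an *amplifier*. The feeder leads only to itself, to $\xi$, or to a distinguished amplifier type $z$ that has its own label. The amplifier never leads back to the feeder. A feeder has *strength* $\epsilon\in(0,1]$ if, summing over its types,
$$\sum_yf(y)P(y,z)=\theta\epsilon,\qquad \beta:=\sum_yb(y)P(y,z)\le\epsilon,$$
and $\beta$ does not depend on $\theta$.

**Lemma B.2.** Given a feeder of strength $\epsilon$ and a positive integer $N$ with $N^2\epsilon\le1$, there is an amplifier with the following properties.

1. On its types, $\nu\ge0$, $\eta\le e^{-\lambda_0}/2$ and $\sum b/\eta\le C$. The ratio $f/b$ is at most $2$ and is constant on each label.
2. The law of the record after entering $z$ does not depend on $\theta$. Neither does the probability of any record that enters the amplifier directly from $o$.
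3. Under $P$, the expected time spent in the amplifier is at most $44N$ from every type. The total of $f$ over the amplifier differs by at least $N^2\epsilon/4$ between the hypotheses.

**Proof.** Put $u=N\epsilon$, $w_k=1+\theta k/N$ and $\eta_0=e^{-\lambda_0}/8$. For $1\le k\le N$, label $k$ has four types $(k,\omega,\sigma)$, where $\omega=\pm1$ is a heading and $\sigma=\pm1$ is the next step. Let $\mathsf p(\sigma|\omega)$ be $3/4$ if $\sigma=\omega$ and $1/4$ otherwise.

*Transitions.* From $(k,\omega,\sigma)$ the chain arrives at $k+\sigma$ with heading $\omega$. Position $0$ means $\xi$, and position $N+1$ means $z$. On arrival at $k\in\{1,\dots,N\}$, a negative heading turns positive with probability
$$t_k=\frac{\theta}{2Nw_k+\theta}\le\frac1{4N}.$$
A positive heading is kept. The next step is then drawn from $\mathsf p(\cdot|\omega)$, using the updated heading.

The source $f_0$ consists of arrivals at $1$ of total mass $u$, with positive heading with probability $3/4$. From $z$ the chain arrives at $N$, with negative heading with probability $3/4$.

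*Lifetime.* During a sojourn in $\{1,\dots,N\}$ the heading changes at most once, and the drift is $\omega/2$. By optional stopping, each heading lasts at most $2N$ steps in expectation.

Now consider a walk from $N$ whose heading stays negative. It reaches $N+1$ with probability at most $1/3$, and it takes $2N$ steps on average to reach $0$. Coupling the chain with this walk until the sojourn ends shows that a turn has probability at most $1/2$. A sojourn begun from $z$ therefore ends in $\xi$ with probability at least $\frac34(1-\frac13-\frac12)=\frac18$. The expected total time is at most $4N+8(4N+1)\le44N$.

*Target flow.* We claim that
$$f(k,\omega,\sigma)=uw_k\,\mathsf p(\sigma|\omega),\qquad f(z)=uw_{N+1}.$$
With these values, the mass arriving at $k$ with heading $\omega$ is
$$u\big(\tfrac34w_{k-\omega}+\tfrac14w_{k+\omega}\big)=u\big(w_k-\omega\theta/(2N)\big).$$
This holds at $k=1$ and $k=N$ as well. Turning transfers mass $u\theta/(2N)$ and leaves $uw_k$ in each heading. The inflow to $z$ is $uw_N+\theta\epsilon=uw_{N+1}$, which proves the claim.

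The totals of $f$ under the two hypotheses differ by at least $2u\sum_{k\le N}k/(4N)\ge N^2\epsilon/4$.

*Behavior.* Set
$$b(k,\omega,\sigma)=u\,\mathsf p(\sigma|\omega),\quad \eta(k,\omega,\sigma)=\frac{\eta_0}{2\mathsf p(\sigma|\omega)},\quad b(z)=u,\quad \eta(z)=\eta_0 .$$
Then $f/b=w_k\le2$ at position $k\le N+1$, and $\sum b/\eta\le CN^2\epsilon\le C$.

After any arrival, the behavior policy chooses *go* and moves in each direction with probability $\eta_0/2$, whatever the heading. Hence the continuation of $(k,\omega,\sigma)$ depends on neither $\omega$ nor $\theta$. Episodes that enter at $z$, or by *go* at $o$, also have record laws free of $\theta$.

It remains to examine $\nu$. Write $(bP+f_0/2)(k,\omega,\sigma)=A_{k,\omega}\mathsf p(\sigma|\omega)$. The sum $A_k=A_{k,1}+A_{k,-1}$ equals $3u/2$ for $k=1$ and $2u$ otherwise. Consequently,
$$\nu(k,\omega,\sigma)\ge u/4-\eta_0u\ge0,\qquad \sum_\omega\nu(k,\omega,\sigma)=u-\eta_0A_k/2,\qquad \nu(z)=u-\eta_0(u+\beta)\ge0.$$
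The last two quantities do not depend on $\theta$. The event "stop at $o$, enter $y$, go" has probability $c_0\nu(y)$, and the dummies equalize the immediate stops. This proves property 2. ∎

**Lemma B.3.** Given a feeder of strength $\epsilon$ and a positive integer $n$ with $n^n\epsilon\le1$, there is an amplifier with properties 1 and 2 of Lemma B.2 in which the expected time is at most $4$. Its totals of $f$ differ by at least $n\epsilon/8$.

**Proof.** Put $u_k=\epsilon n^k$ and $w_k=1+\theta(n+\frac12)^{-k}$, and keep $\eta_0$ as above. Set $f_0(z)=b(z)=\epsilon$, so that $f(z)=w_0u_0$.

Each label $k\in\{1,\dots,n\}$ has types $\mathrm{new}_k$, $\mathrm{on}_k$ and $\mathrm{end}_k$. Only the first has a source, $f_0(\mathrm{new}_k)=u_k-u_{k-1}/2$. From $z$ the chain arrives at $1$. From $\mathrm{new}_k$ or $\mathrm{on}_k$ it arrives at $k+1$, where $n+1$ means $\xi$. From $\mathrm{end}_k$ it is absorbed.

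An arrival at $k$ becomes $\mathrm{end}_k$ with probability $t_k=w_k/(2w_{k-1})\in[\frac13,\frac12]$, and $\mathrm{on}_k$ otherwise. The expected time is therefore at most $4$.

Since $(w_k-1)(n+\frac12)=w_{k-1}-1$, induction gives
$$f(\mathrm{end}_k)=w_ku_{k-1}/2,\qquad f(\mathrm{new}_k)+f(\mathrm{on}_k)=w_ku_k.$$
The totals of $f$ thus differ by at least $\frac\epsilon4\sum_{k=1}^n(1+\frac1{2n})^{-k}\ge n\epsilon/8$.

Set $b=f/w_k$ on label $k$, and
$$\eta(z)=\eta(\mathrm{new}_k)=\eta_0,\qquad \eta(\mathrm{end}_k)=\eta_0/t_k,\qquad \eta(\mathrm{on}_k)=\eta_0/(1-t_k).$$
All continuations are free of $\theta$, and those of $\mathrm{new}_k$ and $\mathrm{on}_k$ coincide. The following quantities are also free of $\theta$:
$$\nu(z)=\epsilon-\eta_0(\beta+\epsilon/2),\qquad \nu(\mathrm{end}_k)=(\tfrac12-\eta_0)u_{k-1},$$
$$\nu(\mathrm{new}_k)+\nu(\mathrm{on}_k)=u_k-\eta_0\big(u_{k-1}+f_0(\mathrm{new}_k)/2\big).$$
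This gives property 2. Each entry of $\nu$ is nonnegative, because $b(\mathrm{on}_k)\ge u_{k-1}/2$ and $b(\mathrm{new}_k)\ge f_0(\mathrm{new}_k)/2$. Finally, $\sum b/\eta\le Cn^n\epsilon\le C$. ∎

In both amplifiers, $\eta\le e^{-\lambda_0}/2$ implies $G\le2e^{\lambda_0}$. Their types therefore satisfy (5).

### B.3. Concealment

**Lemma B.4.** In each case below there is a feeder of strength $\epsilon$ that, joined to either amplifier, satisfies (5). It has $\eta\ge1/8$, and the two laws of $m$ records are within total variation distance $1/4$.

1. $H<\infty$ and $\epsilon=e^{-\lambda_0H}$. The ratio $f/b$ is constant on labels, and the expected time in the feeder is bounded in terms of $\lambda_0$.
2. $\epsilon=\alpha>0$. The feeder has one label, $\sum|f-b|\le\alpha/2$ on it, and the time in it is $1$.
3. $m\ge C$ and $\epsilon\asymp\ln m/m$. The ratio $f/b$ is constant on labels, and the time in the feeder is at most $C\ln m$.

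**Proof.** *Case 1: truncation.* Put $\gamma=e^{-\lambda_0/2}$. Use types $y_1,\dots,y_{H+1}$ with distinct labels and a single source, $f_0(y_1)=\gamma^{H+1}$. Let
$$P(y_i,y_{i+1})=\gamma\ \ (i<H),\qquad P(y_H,y_{H+1})=\theta,\qquad P(y_{H+1},z)=1.$$
For $i\le H$, take $b(y_i)=f(y_i)=\gamma^{H+i}$ and $\eta(y_i)=1$. Take $b(y_{H+1})=\epsilon/4$ and $\eta(y_{H+1})=1/(4\theta)$.

Then $f(y_{H+1})=\theta\epsilon$ and $\beta=\epsilon/4$. Moreover $\nu(y_1)=f_0(y_1)/2$, and $\nu$ vanishes at the other feeder types. Condition (5) follows from
$$G(y_1)\le C\sum_{i\le H}\gamma^ie^{\lambda_0i}\le C\gamma^{-H}.$$
An episode can be at $y_H$ only at time $H$, so the transition that depends on $\theta$ is never recorded. The two record laws are identical.

*Case 2: approximation.* Use two types $y_1,y_2$ with a common label. Let $y_1$ lead to $z$ and $y_2$ to $\xi$. Set
$$f_0(y_1)=\theta\epsilon,\quad f_0(y_2)=(1-\theta)\epsilon,\quad b(y_i)=\epsilon/2,\quad \eta(y_i)=\frac{\epsilon}{4f_0(y_i)}.$$
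The total source is $\epsilon$, each product $f_0(y_i)\eta(y_i)$ is $\epsilon/4$, and each $\nu(y_i)$ is $3\epsilon/8$. The two record laws are again identical. Also $\beta=\epsilon/2$, $\sum b/\eta=2\epsilon$ and $\sum|f-b|=|1-2\theta|\epsilon\le\epsilon/2$.

*Case 3: long episodes.* For a small constant $c_1$, put
$$\ell=\Big\lfloor\frac{\ln m}{4\lambda_0}\Big\rfloor,\quad \epsilon=\frac{c_1\ell}m,\quad p=\ell\epsilon,\quad \rho=\theta^{1/\ell},\quad g=1-\frac2\ell .$$
For large $m$ we have $\ell\ge4$ and $p\le1$. Also $1/(2\ell)\le1-\rho\le2/\ell$.

Use a type $\mathsf U_0$ with its own label and source $p$. For $1\le i\le\ell$, let $\mathsf U_i$, $\mathsf V_i$ and $\mathsf D_i$ share a label. They stand for moving up, turning and moving down.

- $\mathsf U_{i-1}$ leads to $\mathsf U_i$ with probability $\rho$, and otherwise to $\mathsf V_i$.
- $\mathsf V_i$ and $\mathsf D_i$ lead to $\mathsf D_{i-1}$, where $\mathsf D_0=\xi$.
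- $\mathsf U_\ell$ leads to $z$ with probability $1/\ell$, and otherwise to $\mathsf D_\ell$.

A path visits at most $2\ell+1$ feeder types. The flow equations give
$$f(\mathsf U_i)=p\rho^i,\qquad f(\mathsf V_i)=p\rho^{i-1}(1-\rho),\qquad f(\mathsf D_i)=p(\rho^i-\theta/\ell).$$
Set $b=f/\rho^i$ on the $i$th label. The flow into $z$ is $\theta\epsilon$, and $\beta=\epsilon$.

Choose $\eta$ as in the table. All its values lie in $[1/8,1]$. The last column follows from the definition of $\nu$, using $b(\mathsf V_{i+1})+b(\mathsf D_{i+1})=b(\mathsf D_i)/\rho$.

| Type | $\eta$ | $\nu/p$ |
|---|---|---|
| $\mathsf U_0$ | $1$ | $1/2$ |
| $\mathsf U_i$, $i\ge1$ | $g/\rho$ | $2/\ell$ |
| $\mathsf V_i$ | $1/(4\ell(1-\rho))$ | $1/\rho-1-1/(4\ell)$ |
| $\mathsf D_i$, $i<\ell$ | $g$ | $(1-g/\rho)(1-\rho^{\ell-i}/\ell)$ |
| $\mathsf D_\ell$ | $1/2$ | $(1-1/\ell)/2$ |

Thus $\nu\ge0$ and $\nu(\mathsf V_i)\ge p/(4\ell)$. Since $b\le p$, the feeder contributes at most $C\ell pe^{2\lambda_0\ell}\le C\ell^3/\sqrt m\le C$ to the sum in (5).

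After *go* at $\mathsf U_{i-1}$, the behavior policy continues upward with probability $g$, turns with probability $1/(4\ell)$, and otherwise stops. Hence all continuations are free of $\theta$. Those of $\mathsf V_i$ and $\mathsf D_i$ coincide, so only the sum $\nu_i=\nu(\mathsf V_i)+\nu(\mathsf D_i)$ affects the record.

The leading dependence on $\theta$ cancels in this sum. For $i<\ell$,
$$\nu_i=\frac p\ell\Big(\frac2\rho-\frac14-\Big(1-\frac g\rho\Big)\rho^{\ell-i}\Big)=\frac p\ell\Big(\frac74+O(1/\ell)\Big),\qquad \nu_i\ge\frac p{4\ell}.$$
At the top, $\nu_\ell=p(\frac12+O(1/\ell))$ and $\nu_\ell\ge3p/8$. The implied constants are absolute.

The two record laws are therefore mixtures of the same components. The only weights that depend on $\theta$ are the $c_0\nu_i$ and the probability of "stop at $o$, enter $\xi$". The latter is at least $1/4$ and changes by $O(p/\ell)$. By data processing, the chi-square divergence for one record is at most
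$$C\Big(\ell\,\frac{(p/\ell^2)^2}{p/\ell}+\frac{(p/\ell)^2}{p}+\frac{p^2}{\ell^2}\Big)\le\frac{Cp}{\ell^2}=\frac{Cc_1}m .$$
Choose $c_1$ so that this is at most $1/(8m)$. The relative entropy for $m$ records is then at most $1/8$, and Pinsker's inequality gives the claim. ∎

### B.4. The lower bounds

**Proof of Theorem 4.1.** Join any feeder of Lemma B.4 to the amplifier of Lemma B.2, with $N=\lfloor\epsilon^{-1/2}\rfloor$. Since *stop* ends the episode everywhere except at $o$, the lifetime under any policy is at most $C_1N$ for a constant $C_1$.

Give reward $B/(C_1N)$ for *go* at every amplifier label, and zero reward elsewhere. Then $0\le R\le B/\tau$ and $0\le Q\le B$. The action ratios are bounded because $\eta\ge c$ on all types other than dummies, and the target never visits a dummy.

Let $\mathcal W$ consist of the ratios under the two hypotheses, viewed as functions of label and action. In Case 2, use the value $1$ for *go* on the feeder label. Then $w^\star\in\mathcal W$ in Cases 1 and 3, while (2) gives $\operatorname{app}(\mathcal W)\le\alpha$ in Case 2.

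The two returns differ by at least
$$c_0\cdot\frac B{C_1N}\cdot\frac{N^2\epsilon}4\ge cN\epsilon.\tag{6}$$
Since $N\ge\epsilon^{-1/2}/2$, Lemma B.1 gives risk at least $c\epsilon$.

The three feeders yield the lower bounds $ce^{-\lambda_0H}$, $c\alpha$ and $c\ln m/m$. The last extends to all $m\ge2$, because the risk is nonincreasing in $m$. The largest of the three is at least one third of their sum. ∎

**Proof of the lower bounds in Theorem 4.3.** Use the feeder of Case 1, for which $C_1$ depends only on $\lambda_0$. For the first bound, apply (6) and Lemma B.1 with $N=\min\{\lfloor\bar\tau/C_1\rfloor,\lfloor\epsilon^{-1/2}\rfloor\}$.

For the second, use Lemma B.3 with the largest $n$ such that $n^n\le e^{\lambda_0H}$. Then $n\ge cH/\ln(H+1)$. The lifetime is at most a constant $\tau_0(\lambda_0)$, which we take to be at least $C_1$. With reward $B/\tau_0$ for *go* in the amplifier, the returns differ by at least $cn\epsilon$. Lemma B.1 completes the proof. ∎

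### B.5. The upper bounds

We use a standard maximal inequality. If $Y_1,\dots,Y_n$ are functions of an episode with $|Y_i|\le\Lambda T$, their sample means satisfy
$$\mathrm E\max_i(\bar Y_i-\mathrm EY_i)^2\le C\Lambda^2\ln(2n)/m.\tag{7}$$
Indeed, after symmetrization each mean is conditionally sub-Gaussian with variance proxy $\Lambda^2\sum_{k\le m}T_k^2/m^2$, and $\mathrm ET^2\le C$.

Fix $w\in\mathcal W$ attaining $\operatorname{app}(\mathcal W)$, and abbreviate $\alpha_K=\alpha_K(w)$. Put
$$A=1+C_wM_0/\lambda_0,\qquad Z=\max_v\big|(\hat R-R_K)((w-v)_+)\big|.$$
Then $1+\Phi_K[w]\le A$ and $\alpha_K\le2A$. By (1) and (7),
$$\mathrm EZ^2\le C\ln(2|\mathcal W|)/m,\qquad \mathrm E(\hat R(w)-R_{\pi_e})^2\le B^2\alpha_K^2+C/m.\tag{8}$$

**Proof of Theorem 4.2.** Here $D(u_1,u_2)=(u_1-u_2)^2$, so Cauchy–Schwarz gives $\mathcal V^2\le A\mathcal E$. Also $q_{wv}=2h-h^2$ is bounded by $3$ in absolute value. Since $\kappa=24B^2A$, parts 1 and 2 of Theorem 3.1 give
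$$\Gamma(w,v)\le3Z^2+3B^2\alpha_K^2+6\kappa\alpha_K+\kappa\big(\Delta-\mathrm E\Delta-\mathcal E/2\big).\tag{9}$$

Up to a nonrandom term, $\Delta$ is the sample mean of
$$Y=\Sigma_K\big[v(q'_{vw}-q_{vw})-w(q'_{wv}-q_{wv})\big].$$
Both discriminators are $4$-Lipschitz functions of $h$, so $|Y|\le4\Sigma_K[(w+v)|h-h'|]$. This yields $|Y|\le16C_wK$ and, by Cauchy–Schwarz, $\mathrm EY^2\le32C_wK\mathcal E$.

Let $\zeta=1/(64C_wK)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathrm Ee^{\zeta(Y-\mathrm EY)}\le e^{\zeta\mathcal E/2}$. By independence of the episodes and Jensen's inequality,
$$\mathrm E\max_v\big(\Delta-\mathrm E\Delta-\mathcal E/2\big)\le\frac{\ln|\mathcal W|}{m\zeta}.$$

Combining this with (8), (9) and part 3 of Theorem 3.1 bounds the MSE by $C(\alpha_K+K\ln(2|\mathcal W|)/m)$. Finally, (2) and the choice of $K$ give $\alpha_K\le\operatorname{app}(\mathcal W)+C(e^{-\lambda_0H}+1/m)$. ∎

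**Proof of the upper bound in Theorem 4.3.** In this proof, constants may depend on $\bar\tau$ and $J$. Take $w=w^\star$, $K=H$ and $j=1$. Put
$$\delta=\min\{\tfrac12,\,e^{-\lambda_0H}+m^{-1/2}\},\qquad \Lambda=\ln(1+1/\delta),$$
and choose $\phi$ with second derivative $1/(\delta+|u|)$. Then $\alpha_H\le C\delta$, $\|q_{wv}\|_\infty\le3\Lambda$, and
$$D(u_1,u_2)\ge\frac{(u_1-u_2)^2}{2(\delta+|u_1|+|u_1-u_2|)}.$$
Cauchy–Schwarz gives $\mathcal V^2\le2\mathcal E\,(A\delta+\Phi_H[w|h|]+\mathcal V)$.

Apply (4) with $g=|h|$ and $F(x)=\mathrm E_{x,\pi_e}T$. The conditional mean of $F-F'$ is $1$, so $\Phi_H[w|h|]\le\bar\tau(\alpha_H+\mathcal V)$. Hence $\mathcal V^2\le C_2\mathcal E(\delta+\mathcal V)$ for a constant $C_2$, and therefore $\mathcal V\le\delta+2C_2\mathcal E$.

With $\kappa=4BC_2$, Theorem 3.1 now gives
$$|\hat R(\hat w)-\hat R(w)|\le2Z+C\Lambda\delta+2\kappa\max_v|\Delta-\mathrm E\Delta|.$$
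By (7) and (8), the MSE is at most $C\Lambda^2\delta^2$. The function $\delta\ln(1+1/\delta)$ is increasing and subadditive, which gives the stated bound. ∎

**Proof of Remark 4.1.** Rescale $\mathcal Q$ so that its members are bounded by $1$. Let $\tilde w$ be the MWLA weight, which minimizes $\max_{q\in\mathcal Q}|\hat L_H(\cdot,q)|$. With $Z_1=\max_{\mathcal W\times\mathcal Q}|\hat L_H-L_H|$, we have
$$\max_{q\in\mathcal Q}|L_H(\tilde w,q)|\le\alpha_H+2Z_1.$$
In the first case, apply this with $q=Q/B$. In the second, take $q=\operatorname{sign}(\tilde w-w)$, for which
$$L_H(w,q)-L_H(\tilde w,q)=\Phi_H[(\tilde w-w)(q-q')]\ge(1-\gamma)\Phi_H[|\tilde w-w|]\ge\frac{|R_H(\tilde w)-R_H(w)|}{B}.$$
In both cases, (1) gives $|R_H(\tilde w)-R_{\pi_e}|\le B(3\alpha_H+2Z_1)$. The claim follows from (2) and from (7), applied to $Z_1$ and to $\max_v|\hat R(v)-R_H(v)|$. ∎
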